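# A Morse–Sard theorem for probability functions of random inequality systems under Gaussian distribution

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 90C15, 49J52, 58K05.

*Key words and phrases.* Probabilistic constraint, spheric-radial decomposition, Clarke subdifferential, critical values, constraint qualification, rational approximation.

**Abstract.** We study the Clarke critical values of probability functions with $n$ decision variables, defined by finitely many inequalities in a Gaussian vector of dimension $m\ge2$. The inequalities are of class $C^r$, $r\ge2$, convex in the random vector and strictly satisfied at its mean. Their derivatives up to order $r$ grow at most exponentially. No rank condition is imposed, and the probability function may be nondifferentiable on a dense set. We prove that its critical values have Hausdorff dimension at most $nm/(r+m-1)$. Hence, if $r\ge(n-1)m+2$, the probabilistic constraint satisfies a constraint qualification at almost every probability level. For all $n\ge3$ and $m\ge2$ we construct two such inequalities of class $C^{(n-1)m-1}$ whose critical values fill an interval. The dimension estimate also holds for nonconvex $C^r$ systems and $C^r$ densities, provided that the feasible sets are locally uniformly bounded and satisfy the Mangasarian–Fromovitz condition.

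## 1 Introduction

This paper is concerned with the probability function

$$\varphi(x):=\mathbb P\,(g_j(x,\xi)\le0,\ j=1,\dots,p),\tag{1}$$

where the decision $x$ varies in an open set $U\subseteq\mathbb R^n$ and $\xi$ is a random vector of dimension $m\ge2$. For an integer $r\ge2$, our main assumptions are

$$\begin{array}{l}
\xi\sim\mathcal N(0,R)\text{ with }R\text{ positive definite},\\
g_j\in C^r(U\times\mathbb R^m),\quad g_j(x,\cdot)\text{ is convex},\quad g_j(x,0)<0,\\
\|D^kg_j(x,z)\|\le Ce^{C|z|}\text{ for }1\le k\le r,\text{ locally uniformly in }x.
\end{array}\tag{2}$$

Here $D^k$ refers to derivatives in $(x,z)$. This is the setting of van Ackooij and Henrion [18], with their exponential growth condition extended to all derivatives up to order $r$. They proved that $\varphi$ is locally Lipschitz and estimated its Clarke subdifferential $\partial^c\varphi$ by an integral over the sphere. Such formulae are now available in much greater generality (e.g., [11, 19, 20]).

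A principal use of these formulae is the treatment of constraints $\varphi(x)\ge\alpha$. Multiplier rules and quantitative stability results (see [12]) then call for a constraint qualification, in its simplest form

$$0\notin\partial^c\varphi(x)\quad\text{whenever }\varphi(x)=\alpha.\tag{3}$$

If $\varphi$ is log-concave [15], then (3) holds at every positive level below its supremum. Otherwise (3) is hard to verify, since it asks that an integral does not vanish at points which are not known in advance. One would at least like to know that the *critical values* of $\varphi$, the levels at which (3) fails, are exceptional.

For a single inequality, $\varphi$ is of class $C^r$ (Lemma 2.1), and Morse's theorem [13] shows that the critical values form a null set if $r\ge n$. For systems, smoothness of the data does not pass to $\varphi$, even piecewise:

**Example 1.1** *Let $n=1$ and $\xi\sim\mathcal N(0,I_2)$, and let $(q_k)$ enumerate the rationals. Choose nonzero smooth functions $b_k\ge0$ with disjoint supports in $[0,1]$, so small that $h(x,v):=\sum_kb_k(v)\sin(x-q_k)$ converges uniformly with all derivatives and has $C^2$ norm less than one. Put*

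$$g_1(x,z):=z_2+z_1^2-1,\qquad g_2(x,z):=g_1(x,z)+h(x,z_1).$$

*Then (2) holds for every $r$. With $\Phi$ the standard normal distribution function,*

$$\varphi(x)=\mathbb E\,\Phi\big(1-\xi_1^2-\max\{h(x,\xi_1),0\}\big).$$

*At every rational point, the left derivative of $\varphi$ exceeds the right one.*

Nonsmooth Morse–Sard theorems are known for stratifiable functions [3], and for certain continuous selections and finite-dimensional marginal functions of smooth families [1, 2]. They do not cover (1), in which the active inequality is selected separately for each direction on the sphere. For expectation functionals, the Morse–Sard property is commonly assumed, as in [9], or derived from subanalyticity of both integrand and density, as in [4]. Semiconcavity is not sufficient, because Whitney's construction [21] gives $C^2$ counterexamples for $n\ge3$.

Our main result, Theorem 4.2, states that under (2)

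$$\dim_H\{\varphi(x)\mid 0\in\partial^c\varphi(x)\}\le\frac{nm}{r+m-1}.$$

In particular, (3) holds for almost all $\alpha$ if $r\ge(n-1)m+2$. The bound does not depend on the number of inequalities, and the Rank-2 Constraint Qualification of [18] is not needed.

The dimension $m$ enters this bound although $\xi$ has been integrated out. Theorem 5.1 shows that this cannot be avoided: for $n\ge3$, the Morse–Sard property fails with two inequalities and $r=(n-1)m-1$. Passing from one inequality to two therefore raises the required smoothness from $n$ to about $(n-1)m$. For $n\ge3$, only the two orders $(n-1)m$ and $(n-1)m+1$ remain undecided.

The proof starts, like Yomdin's quantitative Sard theorem [23], with Taylor approximation on small cubes. Integration then produces a sum of many transcendental functions, to which Bézout's theorem does not apply. In Section 3 we replace these by rational functions of polylogarithmic degree. In Section 4 we measure the Taylor error in a metric adapted to the switching of active inequalities and derive the estimate. Section 5 contains the counterexamples, and Section 6 the consequences for probabilistic constraints.

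## 2 Preliminaries

We write $B_t$ for the closed ball of radius $t$ about the origin, $t_+:=\max\{t,0\}$ and $I:=[0,1]^d$, where $d\ge1$. The oscillation of a function on a set $S$ is denoted by $\operatorname{osc}_S$.

### 2.1 Integrals of maximum functions

For continuously differentiable $f_1,\dots,f_p:U\times I\to\mathbb R$, consider

$$\psi(x):=\int_I\max_jf_j(x,v)\,dv.\tag{4}$$

The integrand is Clarke regular in $x$. By [5, Proposition 2.3.12 and Theorem 2.7.2],

$$\partial^c\psi(x)=\Big\{\int_I\sum_j\lambda_j(v)\nabla_xf_j(x,v)\,dv\Big\},\tag{5}$$

where $\lambda$ runs through the measurable maps into the unit simplex with $\lambda_j(v)=0$ unless $f_j(x,v)$ is maximal. We call $x$ *critical* if this set contains $0$.

### 2.2 Reduction of probability functions

Assume (2), write $R=LL^T$, and put

$$\rho_j(x,v):=\sup\{t\ge0\mid g_j(x,tLv)\le0\},\qquad e_j(x,v):=F_\eta(\rho_j(x,v))\qquad(v\in\mathbb S^{m-1}).$$

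Here $F_\eta$ is the Chi distribution function with $m$ degrees of freedom, and $F_\eta(\infty)=1$. With $\mu_\zeta$ the uniform distribution on the sphere, the spheric-radial decomposition [18, Section 2] gives

$$\varphi(x)=\int_{\mathbb S^{m-1}}\min_je_j(x,v)\,d\mu_\zeta(v).\tag{6}$$

The next lemma extends the first-order argument of [17, 18].

**Lemma 2.1** *Under (2), each $e_j$ is of class $C^r$ on $U\times\mathbb S^{m-1}$.*

**Proof.** Where $\rho_j<\infty$, convexity gives

$$\langle\nabla_zg_j(x,\rho_jLv),Lv\rangle\ge-g_j(x,0)/\rho_j>0.$$

By the Implicit Function Theorem, the set $\Omega:=\{\rho_j<\infty\}$ is open and $\rho_j\in C^r(\Omega)$. Implicit differentiation, this lower bound and (2) show that the derivatives of $\rho_j$ up to order $r$ are $O(e^{C\rho_j})$, locally uniformly in $x$. Hence $1-e_j$ and its derivatives up to order $r$ are $O(e^{C\rho_j-\rho_j^2/2})$.

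At a point outside $\Omega$ we have $g_j(x,tLv)<0$ for every $t\ge0$. Thus $\rho_j\to\infty$ along any sequence converging to that point. So $1-e_j$ vanishes outside $\Omega$, and it tends to zero at $\partial\Omega$ together with its derivatives up to order $r$. The mean value theorem, applied successively to these derivatives, proves the assertion. □

We shall also cover the following alternative to (2), which involves neither convexity nor normality:

$$\begin{array}{l}
\text{the }g_j\text{ and the density of }\xi\text{ are of class }C^r,\\
\text{the sets }\{z\mid g(x,z)\le0\}\text{ are bounded, locally uniformly in }x,\\
\text{if }g(x,z)\le0,\text{ some }w\text{ satisfies }\langle\nabla_zg_j(x,z),w\rangle>0\text{ for all active }j.
\end{array}\tag{7}$$

**Lemma 2.2** *Under (2) or (7), the function $-\varphi$ is locally of the form (4), with $d=m-1$ and $f_j\in C^r$.*

**Proof.** Under (2), apply a smooth partition of unity and charts to (6). Nonnegative weights and Jacobians can be moved inside the minimum.

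Under (7), fix $\bar x$ and cover its feasible set by finitely many small boxes, each with last axis along a direction $w$ from (7). For $x$ near $\bar x$, each inequality either holds throughout the box or reads $z_m\le a_j(x,z')$ with $a_j\in C^r$. Take a subordinate partition of unity on a neighbourhood of the feasible set. This neighbourhood contains the feasible sets of all $x$ near $\bar x$. If $\pi$ is the density multiplied by one member of the partition, the corresponding contribution to $\varphi$ is either constant or equal to

$$\int\min_j\int_{-\infty}^{a_j(x,z')}\pi(z',t)\,dt\,dz'.$$

In both cases we obtain finitely many integrals over $\mathbb R^{m-1}$ of minima of $C^r$ functions with compact support in the integration variable. Affine substitutions move these supports into disjoint subcubes of $I$. □

### 2.3 Tools from real geometry and approximation theory

A function is *constructible* if it is a polynomial in globally subanalytic functions and in logarithms of positive globally subanalytic functions. Semialgebraic functions are globally subanalytic. We use the following known facts.

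**(F1)** A parameter-dependent integral of a globally subanalytic function is constructible, provided that it converges absolutely for all parameters [6]. By Puiseux expansion, a constructible function of $s>0$ which tends to zero as $s\downarrow0$ is $O(s^c)$ for some $c>0$.

**(F2)** Every globally subanalytic function is a finite composition of constants, addition, multiplication, reciprocals, roots and restricted analytic functions. The latter are analytic near a cube $[-1,1]^k$ and are set to zero outside the cube. The reciprocal of zero and the roots of negative numbers are set to zero as well. This follows from the quantifier elimination and the piecewise description by terms in [8, Section 2], because the sign function is itself such a composition.

**(F3)** If $P$ is a polynomial of degree at most $D\ge1$ on $\mathbb R^n$, then $\{P\ne0\}$ has at most $CD^n$ connected components. At most $CD^{n-1}$ of them meet the zero set of a given nonconstant polynomial of degree less than $r$. Here $C$ depends only on $n$ and $r$ [16, Theorem A.2].

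**(F4)** For $0<\varepsilon<1/2$, the function $|t|$ can be approximated on $[-1,1]$ within $\varepsilon$ by a rational function of degree $O(\log^2(1/\varepsilon))$ [14]. A function analytic near a compact cube can be approximated on it within $\varepsilon$ by a polynomial of degree $O(\log(1/\varepsilon))$.

## 3 Rational approximation of integrals

In this section and the next, $T$ is a large parameter, and $a\lesssim b$ means $a\le C(\log T)^Cb$ with $C$ independent of $T$. A *rational function on* a set is a quotient of polynomials whose denominator does not vanish there. Its degree is the larger of the two degrees.

**Lemma 3.1** *Let $h:\mathbb R^\nu\to\mathbb R$ be constructible, with Lipschitz constant at most $T^C$ on $B_T$ for all large $T$. Then, for each large $T$, there is a rational function $\hat h$ on $B_T$ of degree $\lesssim1$ with $|\hat h-h|\le1/T$ on $B_T$.*

**Proof.** Call a function on a ball of radius at most $2T$ *elementary* if it is built from the coordinates and from constants of size at most $T^C$ by a bounded number of the following operations:

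- addition, multiplication and absolute value;
- application of one of finitely many fixed analytic functions to arguments in $[-1,1]^k$;
- application of the logarithm, or of a fixed power, to an argument in $[T^{-C},T^C]$.

Maxima, minima and truncations are included. An elementary function is bounded and Lipschitz with constants $T^{O(1)}$.

Each operation can be approximated, on a slightly enlarged domain and within any fixed power of $1/T$, by a rational function of degree $\lesssim1$. For the first two kinds this is (F4). For a logarithm or power $f$, write $f(t)$ as a telescoping sum of $O(\log T)$ terms, each obtained by truncating $t$ to a dyadic interval and applying $f$. After rescaling, (F4) applies to each term. The number of operations is bounded, so every elementary function has such an approximation too. It remains to approximate $h$ by an elementary function.

Represent $h$ by means of (F2). For $0<s<1$, replace

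- $t^{-1}$ by $t/\max\{|t|,s\}^2$,
- $t^{1/q}$ by $t_+\max\{t,s\}^{1/q-1}$,
- $\log t$ by $\log\max\{t,s\}$,
- a restricted analytic function $f(t)$ by $f(\bar t)\prod_i\big(1-(|t_i|-1)_+/s\big)_+$, where $\bar t$ is the projection of $t$ onto the cube.

The resulting function $h_s$ is elementary if $s$ is a fixed power of $1/T$. It equals $h$ outside the set $X_s$ where one of the original arguments of these operations has distance in $(0,s)$ from $\{-1,0,1\}$. These arguments are globally subanalytic. The sets $X_s$ therefore form a globally subanalytic family, which decreases to the empty set as $s\downarrow0$. By (F1),

$$\int_{X_s}(1+|y|^2)^{-\nu}\,dy=O(s^c).$$

Let $\eta$ be uniformly distributed in a ball of radius $T^{-C_1}$, with $C_1$ so large that $|h(y+\eta)-h(y)|\le T^{-2}$ on $B_T$. By the last estimate, we may fix $s=T^{-C_2}$ such that

$$\mathbb P(y+\eta\in X_s)\le1/T\qquad\forall y\in B_T.$$

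Choose a net in $B_T$ so fine that $h$ and $h_s$ vary by at most $T^{-2}$ over distances of its mesh size. It can be taken with at most $T^M$ points, where the integer $M$ is independent of $T$.

Take $2M+1$ independent copies $\eta_l$ of $\eta$. The probability that some net point $y$ has $y+\eta_l\in X_s$ for more than $M$ indices is at most $2^{2M+1}/T<1$. Fix an outcome for which this does not occur. The median of the $2M+1$ functions $h_s(\cdot+\eta_l)$ is elementary. It is within $T^{-2}$ of $h$ on the net, and hence within $3T^{-2}$ on $B_T$. □

Let $W$ be the space of polynomial maps $c:\mathbb R^d\to\mathbb R^p$ of degree less than $r$, with a Euclidean norm. Let $\beta$ be the continuous function which equals $1$ on $[-2,2]$, vanishes outside $[-3,3]$, and is affine on the two remaining intervals. For $c,u\in W$, define

$$J(c):=\int_I\max_jc_j(v)\,dv,\qquad\omega(c,u):=\sum_{j<k}\int_I\beta\big(c_j(v)-c_k(v)\big)\,|u_j(v)-u_k(v)|\,dv.$$

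The function $J$ is Lipschitz and constructible, so Lemma 3.1 applies to it. The function $\omega(c,\cdot)$ is a seminorm, and

$$\omega(c,u)\le C|u|,\qquad|\omega(c,u)-\omega(c',u)|\le C|c-c'|\,|u|.\tag{8}$$

We need a quadratic substitute for it.

**Lemma 3.2** *For each large $T$ there is a positive definite matrix $H(c)$, whose entries are rational functions of degree $\lesssim1$ on $B_T\subseteq W$, such that*

$$\omega(c,u)\lesssim\langle u,H(c)u\rangle^{1/2}\lesssim\omega(c,u)+|u|/T\qquad\forall c\in B_T,\ u\in W.$$

**Proof.** For a measurable $a:[0,1]\to[0,M]$, put $a^\sharp:=\sup_{t>0}t\cdot\operatorname{length}\{a>t\}$. Integrating the distribution function gives

$$a^\sharp\le\int_0^1a\le\tau M+a^\sharp\log(1/\tau)\qquad(0<\tau\le1).$$

The operation $\sharp$ preserves semialgebraic dependence on parameters. Apply it successively in $v_d,\dots,v_1$ to the integrand of $\omega$. We obtain a semialgebraic function $\omega^\sharp$ with

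$$\omega^\sharp(c,u)\le\omega(c,u)\le C\,(1+\log(1/\tau))^d\,\big(\omega^\sharp(c,u)+\tau|u|\big).$$

Consider the symmetric convex body

$$\{\ell\in W\mid|\langle\ell,u\rangle|\le\omega^\sharp(c,u)+\tau|u|\ \ \forall u\}.$$

Its support function is at most $\omega(c,u)+\tau|u|$. By the Hahn–Banach theorem, it dominates every seminorm lying below $\omega^\sharp(c,\cdot)+\tau|\cdot|$. Its John ellipsoid thus defines a bounded semialgebraic matrix function $H_0(c,\tau)$ for which $\langle u,H_0u\rangle^{1/2}$ and $\omega(c,u)+\tau|u|$ agree up to a factor $C(1+\log(1/\tau))^d$.

Put $\tau=(1+|S|)^{-1}$ and regard $H_0$ as a function of $y=(c,S)\in W\times\mathbb R$. Let $H_1(y)$ be its average over the ball of radius $(1+|y|)^{-1}$ about $y$. By (8), $H_1$ has the same comparison property. It is constructible by (F1), and its Lipschitz constant on $B_T$ is $O(T)$. Approximate its entries by Lemma 3.1, with $T^3$ in place of $T$, and set $S=T$. The error is negligible because $\langle u,H_1(c,T)u\rangle\gtrsim T^{-2}|u|^2$. □

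## 4 Critical values of $\varphi$

We first prove an estimate at unit scale. Its essential feature is that the size $T$ of the polynomials enters only logarithmically. The constants in this estimate depend only on $n,d,p,r$.

**Proposition 4.1** *Let $1\le N\le T$. For $i=1,\dots,N$ and $j=1,\dots,p$, let $P^i_j(x,v)$ be polynomials of degree less than $r$ with coefficients bounded by $T$. Let $f^i_j\in C^1(B_2\times I)$ satisfy*

$$|f^i_j-P^i_j|\le1,\qquad|\nabla_x(f^i_j-P^i_j)|\le1.\tag{9}$$

*Then the values of*

$$\psi(x):=\frac1N\sum_{i=1}^N\int_I\max_jf^i_j(x,v)\,dv$$

*at its critical points in $B_1$ can be covered by $\lesssim N^n$ intervals of length $1/N$.*

**Proof.** Put $c_i(x):=P^i(x,\cdot)\in W$ and

$$\psi_0(x):=\frac1N\sum_iJ(c_i(x)),\qquad s_i(x,u):=\omega\big(c_i(x),Dc_i(x)u\big)\quad(u\in\mathbb R^n).$$

Each $s_i$ is Lipschitz with constant $CT^2$ on $B_2\times B_1$. Lemma 3.1, applied to $J$ with $T^{10}$ in place of $T$, provides a rational function $\hat\psi$ on $B_2$ of degree $\lesssim N$ with

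$$|\hat\psi-\psi_0|\le T^{-10}.\tag{10}$$

*Step 1: a rational metric.* We claim that there is a permutation $w_1,\dots,w_N$ of $1,\frac12,\dots,\frac1N$ such that

$$\frac1N\sum_is_i(x,u)\lesssim|u|+\max_iw_is_i(x,u)\qquad\forall x\in B_2,\ u\in\mathbb R^n.\tag{11}$$

Heavy-tailed random weights are used for a similar purpose in [22].

Order the indices at random, and give weight $1/l$ to the index in position $l$. Fix $(x,u)$ and $k\le N$. The probability that none of the $k$ largest numbers $s_i(x,u)$ occupies one of the first $M$ positions is at most $e^{-kM/N}$. Take $M=\lceil C(N/k)\log T\rceil$, and apply the union bound over all $k$ and over a $T^{-3}$-net of $B_2\times\mathbb S^{n-1}$. For $C$ large we obtain an ordering such that, at each net point, the $k$th largest number is at most

$$2C\,\frac Nk\,\log T\cdot\max_iw_is_i(x,u).$$

Summation over $k$ proves (11) on the net. The Lipschitz bound and homogeneity extend it to all $(x,u)$.

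Let $H$ be given by Lemma 3.2 with $T^3$ in place of $T$, and define

$$A(x):=\mathrm{Id}+\sum_iw_i^2\,Dc_i(x)^{\top}H(c_i(x))\,Dc_i(x),\qquad\|u\|_x:=\langle u,A(x)u\rangle^{1/2}.$$

The entries of $A$ and $A^{-1}$ are rational on $B_2$, of degree $\lesssim N$. A Euclidean norm lies between the maximum and the sum of the absolute values of the coordinates. Therefore (11) and Lemma 3.2 give

$$|u|+\frac1N\sum_is_i(x,u)\ \lesssim\ \|u\|_x\ \lesssim\ |u|+\sum_iw_is_i(x,u),\qquad\sum_iw_i\lesssim1.\tag{12}$$

*Step 2: a semialgebraic set close to all critical points.* Let $x\in B_1$ be critical, with multipliers $\lambda^i_k(v)$ as in (5). Let $j(i,v)$ be the first index maximizing $P^i_j(x,v)$, and put

$$y:=\frac1N\sum_i\int_I\nabla_xP^i_{j(i,v)}(x,v)\,dv.$$

If $\lambda^i_k(v)>0$, then (9) gives $|P^i_{j(i,v)}-P^i_k|\le2$ at $(x,v)$. Subtracting the criticality relation from $y$ and using (9) again, we find

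$$|\langle y,u\rangle|\le|u|+\frac1N\sum_is_i(x,u)\qquad\forall u.\tag{13}$$

Keeping the indices $j(i,v)$ fixed also shows that

$$\psi_0(x')\ge\psi_0(x)+\langle y,x'-x\rangle-T^2|x'-x|^2\qquad\forall x'\in B_2.$$

Now let $x'$ minimize $\hat\psi(x')-\langle y,x'-x\rangle+2T^2|x'-x|^2$ over $B_2$. By (10), $|x'-x|\le2T^{-6}$. So $x'$ is an interior point, and $|\nabla\hat\psi(x')-y|\le1$. Since $\psi$ has Lipschitz constant $CT$,

$$|\psi(x')-\psi(x)|\le1/N.\tag{14}$$

From (12), (13) and the Lipschitz bound for $s_i$, we get $|\langle\nabla\hat\psi(x'),u\rangle|\lesssim\|u\|_{x'}$ for all $u$. In other words, the function

$$\Lambda:=\langle\nabla\hat\psi,A^{-1}\nabla\hat\psi\rangle$$

satisfies $\Lambda(x')\le\Lambda_0$, where $1\le\Lambda_0\lesssim1$ is independent of $x$.

For a vector $\ell$ with $|\ell|<1/10$, to be chosen in Step 3, set

$$\Theta(x):=3-|x|^2-\Lambda(x)/\Lambda_0+\langle\ell,x\rangle,\qquad Z:=\{x\in B_2\mid\Theta(x)>0\}.$$

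The set $Z$ contains all the points $x'$, and $\Theta<0$ on $\partial B_2$. On $Z$ we have $\Lambda\le4\Lambda_0$, so that

$$|\langle\nabla\hat\psi(x),u\rangle|\lesssim\|u\|_x\qquad\forall x\in Z,\ u\in\mathbb R^n.\tag{15}$$

Let $\mathcal S$ be the family of connected components of $Z$. Each of them is a component of the set where the numerator of $\Theta$ does not vanish, and this numerator has degree $\lesssim N$. By (F3), $\#\mathcal S\lesssim N^n$.

*Step 3: oscillation of $\hat\psi$.* We use a curve of constrained extrema, following an idea of D'Acunto and Kurdyka [7]. By Sard's theorem for smooth maps, we can choose $\ell$ such that $0$ is a regular value of $(x,\mu)\mapsto\nabla\Theta(x)-\mu\nabla\hat\psi(x)$. Then

$$\Gamma:=\{x\in Z\mid\nabla\hat\psi(x)\ne0,\ \nabla\Theta(x)\in\mathbb R\,\nabla\hat\psi(x)\}$$

is a smooth curve. Where $\partial_k\hat\psi\ne0$, eliminating $\mu$ describes it by $n-1$ polynomial equations of degree $\lesssim N$ with independent differentials.

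Let $q$ be a polynomial of degree less than $r$. By Bézout's theorem, each level set of $q$ meets $\Gamma$ transversally in $\lesssim N^{n-1}$ points. Integrating over the levels, and taking for $q$ also the coordinate functions, we obtain

$$\int_\Gamma\beta(q)\,|dq|\lesssim N^{n-1},\qquad\operatorname{length}\Gamma\lesssim N^{n-1}.\tag{16}$$

Let $S\in\mathcal S$, and let $t\in\hat\psi(S)$ be a regular value of $\hat\psi$. Since $\Theta=0$ on $\partial S$, the maximum of $\Theta$ over $\bar S\cap\{\hat\psi=t\}$ is attained in $S$, and hence on $\Gamma$. Thus $\hat\psi(\Gamma\cap S)$ contains almost all of the interval $\hat\psi(S)$. Consequently,

$$\sum_{S\in\mathcal S}\operatorname{osc}_S\hat\psi\le\int_\Gamma|d\hat\psi|\lesssim\operatorname{length}\Gamma+\sum_iw_i\int_\Gamma s_i(x,dx)\lesssim N^{n-1}.\tag{17}$$

The second inequality follows from (15) and (12). The third follows from Fubini's theorem and (16), applied to $q=P^i_j(\cdot,v)-P^i_k(\cdot,v)$.

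*Step 4: oscillation of the remainder.* Write $[t]$ for the truncation of $t$ to $[-2,2]$. For $a,b\in\mathbb R^p$ with all $|b_j|\le1$,

$$\max_j(a_j+b_j)-\max_ja_j=\max_j\Big(b_j-\max_k\,[a_k-a_j]\Big).$$

Indeed, this is clear without truncation. The left side is at least $-1$, whereas a term changed by truncation is at most $-1$ both before and after the change.

Apply this identity with $a=P^i$ and $b=f^i-P^i$. By (9),

$$\operatorname{osc}_S(\psi-\psi_0)\le\operatorname{diam}S+\frac1N\sum_i\sum_{j<k}\int_I\operatorname{osc}_S\big[P^i_j(\cdot,v)-P^i_k(\cdot,v)\big]\,dv.$$

For any nonconstant polynomial $q$ of degree less than $r$, connectedness of the sets $S$ and (F3) give

$$\sum_{S\in\mathcal S}\operatorname{osc}_S[q]\le\int_{-2}^2\#\{S\in\mathcal S\mid t\in q(S)\}\,dt\lesssim N^{n-1}.$$

Applied to the coordinate functions, this also bounds $\sum_S\operatorname{diam}S$. Hence

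$$\sum_{S\in\mathcal S}\operatorname{osc}_S(\psi-\psi_0)\lesssim N^{n-1}.\tag{18}$$

By (10), (17) and (18), the $\lesssim N^n$ intervals $\psi(S)$ have total length $\lesssim N^{n-1}$. By (14), their closed $1/N$-neighbourhoods contain all the critical values in question. Cutting these neighbourhoods into pieces of length $1/N$ completes the proof. □

Rescaling yields a Morse–Sard theorem for general integrals of maximum functions.

**Theorem 4.1** *Let $\psi$ be given by (4) with $f_j\in C^r(U\times I)$ and $r\ge2$. For every compact $K\subseteq U$, the set $\{\psi(x)\mid x\in K,\ 0\in\partial^c\psi(x)\}$ has upper box dimension at most $n(d+1)/(r+d)$.*

**Proof.** Let $1/\delta$ be a large integer. Cover $K$ by $O(\delta^{-n})$ balls of radius $\delta$ with centres in $K$, and divide $I$ into $N=\delta^{-d}$ cubes $v_i+\delta I$. For a centre $x_0$, put

$$f^i_j(x,v):=(C_1\delta^r)^{-1}f_j(x_0+\delta x,\ v_i+\delta v),$$

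and let $P^i_j$ be its Taylor polynomial of degree $r-1$ at the origin. If $C_1$ is large enough, independently of $\delta$, then (9) holds. Proposition 4.1 applies with $T=\delta^{-r-d}$.

After scaling back, the critical values on $K$ are covered by $\lesssim\delta^{-n}N^n=\delta^{-n(d+1)}$ intervals of length $C_1\delta^r/N=C_1\delta^{r+d}$. Letting $\delta\to0$ proves the assertion. □

We can now state the main result.

**Theorem 4.2** *Let $\varphi$ be defined by (1), and assume (2) or (7), with $m\ge2$ and $r\ge2$. Then*

$$\dim_H\{\varphi(x)\mid x\in U,\ 0\in\partial^c\varphi(x)\}\le\frac{nm}{r+m-1}.$$

*If $x$ is restricted to a compact subset of $U$, the same bound holds for the upper box dimension. In particular, the critical values form a Lebesgue null set if $r\ge(n-1)m+2$. They have Hausdorff dimension zero if the assumptions hold for every $r$.*

**Proof.** We have $\partial^c(-\varphi)=-\partial^c\varphi$. The statement on compact sets therefore follows from Lemma 2.2 and Theorem 4.1 with $d=m-1$. Since $U$ is a countable union of compact sets, the bound on the Hausdorff dimension follows. This bound is less than one exactly when $r>(n-1)m+1$. □

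## 5 Necessity of the smoothness assumption

We show that integrals of positive parts of $C^r$ functions can reproduce functions of much lower smoothness. Throughout this section, $r>d\ge1$, the number $N=2^{dk}$ is large, and $\lesssim$ hides powers of $\log N$.

The first lemma constructs a function on the cube whose distribution can be prescribed at resolution $1/N$, with good control of its derivatives.

**Lemma 5.1** *There is a constant $C_0$ with the following property. Let $w$ be smooth and $1$-periodic, with*

$$|w^{(j)}|\le N^{j-2}(\log N)^{-C_0}\qquad(1\le j\le r+1).$$

*Then there is a smooth function $a:\mathbb R^d\to\mathbb R$ with*

$$\|D^ja\|\lesssim\max\{1,N^{j/d-1}\}\qquad(1\le j\le r)\tag{19}$$

*such that, for $u$ uniformly distributed in $I$, the variable $a(u)$ modulo $1$ has density $1+w''$.*

**Proof.** We work on the circle $\mathbb R/\mathbb Z$. For $i=1,\dots,d$, let $D_i$ consist of the numbers whose nonzero binary digits occur only in positions $l\le dk$ with $l\equiv i\pmod d$. Let $\nu_i$ be the uniform distribution on $D_i$. Each point $l/N$ is uniquely a sum $\tau_1(l)+\dots+\tau_d(l)$ with $\tau_i(l)\in D_i$. An interval of length $\Delta\in[1/N,1]$ has $\nu_i$-measure at most $C\Delta^{1/d}$. If it is centred in $D_i$, its measure is at least $C^{-1}\Delta^{1/d}$.

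Let $\kappa$ be the probability density on the circle proportional to

$$\int_0^{1/N}\big(N^{-2}+\sin^2\pi(t+s)\big)^{-1/2}\,ds.$$

With $\langle t\rangle:=\operatorname{dist}(t,\mathbb Z)+1/N$, the value $\kappa(t)$ is comparable to $(\langle t\rangle\log N)^{-1}$, and $|\kappa^{(j)}(t)|\le C\kappa(t)\langle t\rangle^{-j}$. Put $\pi_i:=\nu_i*\kappa$ and $\Delta_i(t):=\operatorname{dist}(t,D_i)+1/N$. Then

$$\Delta_i^{1/d-1}\lesssim\pi_i\lesssim N^{1-1/d},\qquad|\pi_i^{(j)}|\le C\pi_i\Delta_i^{-j}.\tag{20}$$

The measure $\nu_1*\dots*\nu_d$ is uniform on the points $l/N$, and $\kappa$ contains an average over an interval of length $1/N$. Hence

$$\pi_1*\dots*\pi_d=1.\tag{21}$$

Choose a partition of unity $(\theta_l)$ on the circle, with $\theta_l$ supported within $1/N$ of $l/N$ and $|\theta_l^{(j)}|\le CN^j$. Choose also a smooth probability density $\chi$ supported within $1/N$ of $0$, with $|\chi^{(j)}|\le CN^{j+1}$. On the $d$-dimensional torus, define

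$$Q(t):=\sum_l(\theta_lw')(t_1+\dots+t_d)\prod_{i<d}\chi\big(t_i-\tau_i(l)\big),\qquad V(t):=\frac{Q(t)}{\prod_{i<d}\pi_i(t_i)}.$$

On the support of $Q$ we have $\Delta_i(t_i)\le C/N$ for all $i\le d$. Thus (20) gives

$$\|D^jV\|\le CN^{j-1/d}(\log N)^{C-C_0}\qquad(0\le j\le r),$$

with $C$ independent of $C_0$. For large $C_0$, this implies $|\partial_dV|\le\pi_d/2$. The triangular map

$$\Psi(t):=\Big(\int_0^{t_1}\pi_1,\ \dots,\ \int_0^{t_{d-1}}\pi_{d-1},\ \int_0^{t_d}\pi_d+V(t)\Big)$$

is then a diffeomorphism of $\mathbb R^d$ commuting with integer translations. Its Jacobian determinant is $\prod_i\pi_i(t_i)+\partial_dQ(t)$, and this is the density of $\Psi^{-1}(u)$ on the torus.

Let $a(u)$ be the sum of the coordinates of $\Psi^{-1}(u)$. Summation of the coordinates maps the signed measure $Q\,dt$ to the measure with density $w'$. It therefore maps $\partial_dQ\,dt$ to the measure with density $w''$. Together with (21), this proves the assertion about the density.

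It remains to verify (19). Outside the support of $Q$, the map $\Psi$ acts coordinatewise. By (20), the $j$th derivative of the inverse of its $i$th coordinate is at most

$$C\Delta_i(\pi_i\Delta_i)^{-j}\lesssim\Delta_i^{1-j/d}\lesssim\max\{1,N^{j/d-1}\}.$$

On the support of $Q$, use the variables $Nt$ and $N^{1/d}u$. In these variables, the derivatives of $\Psi$ up to order $r$ and the inverse of its Jacobian matrix are $\lesssim1$. The same then holds for the derivatives of $\Psi^{-1}$, and scaling back gives $\|D^ja\|\lesssim N^{j/d-1}$. □

For $G:\mathbb R^n\to\mathbb R$, let $\mathcal C(G)$ be the infimum of $\|h\|_{C^r}+\|s\|_{C^r}$ over all representations

$$G(x)=s(x)+\int_Ih(x,v)_+\,dv,\tag{22}$$

where $s\in C^r(\mathbb R^n)$, and $h\in C^r(\mathbb R^n\times\mathbb R^d)$ vanishes for $v\notin I$. Representations can be added by moving the $k$th one into its own subcube of $I$, of side proportional to $k^{-2}$. This gives

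$$\mathcal C\Big(\sum_{k\ge1}G_k\Big)\le C\sum_{k\ge1}k^{2(r+d)}\,\mathcal C(G_k).\tag{23}$$

**Lemma 5.2** *Let $0<\ell<1/2$. Let $G$ be a smooth function of one coordinate of $x$, with $|G^{(j)}|\le\ell^{-j}$ for $0\le j\le r+1$. Then*

$$\mathcal C(G)\le C\,\ell^{-\theta}\log^C(2/\ell),\qquad\text{where }\ \theta:=\frac{r(r+d)}{rd+r-d}.$$

**Proof.** Denote that coordinate by $x$. Put $\varrho:=N^{1/r-1/d}$, and take the smallest admissible $N$ with $\varrho/N\le\ell$. Fix a smooth $1$-periodic function $\sigma$ with $\sigma(t)=t$ for $|t|\le1/4$. Fix also a smooth $\zeta\ge0$ which is supported in $[-1/8,1/8]$ and equals $1$ on $[-1/16,1/16]$.

Use a partition of unity to split $G$ into pieces $G_0$, each supported within $\varrho/16$ of a point $x_0\in(\varrho/16)\mathbb Z$. For one piece, put

$$y:=(x-x_0)/\varrho,\qquad w(y):=G_0(x)/A,\qquad A:=C_1N^2(\log N)^{C_0}.$$

If $C_1$ is large enough, Lemma 5.1 applies to the periodic extension of $w$. For $|y|\le1/8$,

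$$\int_{-1/2}^{1/2}\sigma(y-t)_+\,w''(t)\,dt=\int_{-1/2}^{1/2}(y-t)_+\,w''(t)\,dt=w(y).$$

Consequently,

$$\int_I\big(A\,\zeta(y)\,\sigma(y-a(u))\big)_+\,du=G_0(x)+A\,\zeta(y)\int_0^1\sigma_+.$$

Substitute $u_i=\int_0^{v_i}b$, where $b$ is a fixed smooth probability density supported in $[0,1]$. We obtain a representation (22) of $G_0$ with

$$h(x,v)=A\,\zeta(y)\,\sigma\big(y-a(u(v))\big)\prod_ib(v_i),\qquad s(x)=-A\,\zeta(y)\int_0^1\sigma_+.$$

For $j\le r$ we have $\max\{1,N^{j/d-1}\}\le\varrho^{-j}$. By (19) and the chain rule, the $C^r$ norms of $h$ and $s$ are therefore

$$\lesssim A\varrho^{-r}\lesssim N^{1+r/d}.$$

The pieces fall into eight families such that, within each family, these representations have disjoint supports in $x$. They can thus be added without increasing the bound, and the eight sums are combined by (23). Finally, $\ell$ is comparable to $N^{-(1+1/d-1/r)}$, so $N^{1+r/d}$ is comparable to $\ell^{-\theta}$. □

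We apply this to a function of Whitney's type, in the additive form used by Grinberg [10].

**Theorem 5.1** *Let $n\ge3$, $m\ge2$, $r=(n-1)m-1$ and $\xi\sim\mathcal N(0,I_m)$. There are two functions $g_1,g_2$ satisfying (2) on $U=\mathbb R^n$ such that $\varphi$ is continuously differentiable and $\{\varphi(x)\mid\nabla\varphi(x)=0\}$ contains a nondegenerate interval. This interval can be placed arbitrarily close to $1$.*

**Proof.** Put $d=m-1$. Then $r>d$ and

$$n(rd+r-d)-r(r+d)=2r-nd=(n-2)(d+2)>0,$$

so $\theta<n$. Choose $q<1/2$ with $2^{-n}<\min\{q,q^\theta\}$.

Let $K\subseteq[0,1]$ be the Cantor set obtained by retaining, at each step, the two end subintervals of relative length $q$. Choose smooth functions $G_k$ equal to $0$ near each left interval of generation $k$ and to $1$ near each right one, with $|G_k^{(j)}|\le Cq^{-kj}$ for $0\le j\le r+1$. Define

$$G(x):=\sum_{k\ge1}\sum_{i=1}^n2^{-(k-1)n-i}\,G_k(x_i).$$

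This series converges in $C^1$, and $\nabla G=0$ on $K^n$. Every binary sequence occurs as the sequence of numbers $G_k(x_i)$ for some $x\in K^n$. Hence $G(K^n)=[0,1]$.

By Lemma 5.2 and (23),

$$\mathcal C(G)\le C\sum_kk^C\,(2^{-n}q^{-\theta})^k<\infty.$$

Take a representation (22) of $G$ and a smooth probability density $b$ supported in $I$. With $u_1(x,v):=s(x)b(v)$ and $u_2:=u_1+h$, we have

$$G(x)=\int\max\{u_1(x,v),u_2(x,v)\}\,dv.$$

Write $z=(v,z_m)$, and let $\gamma$ be the standard Gaussian density on $\mathbb R^d$. For $a_0>0$ and small $\varepsilon>0$, define

$$g_j(x,z):=z_m-\Phi^{-1}\Big(\Phi(a_0-|v|^2)-\varepsilon\,\frac{u_j(x,v)}{\gamma(v)}\Big)\qquad(j=1,2).$$

The functions $u_j$ are bounded in $C^r$ and vanish for $v\notin I$. So $g_j$ differs from $z_m+|v|^2-a_0$ by a function of $(x,v)$ whose $C^r$ norm is $O(\varepsilon)$. Thus (2) holds for small $\varepsilon$. Integrating first over $z_m$, we find

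$$\varphi(x)=\varphi_0-\varepsilon G(x),\qquad\varphi_0:=\int\Phi(a_0-|v|^2)\,\gamma(v)\,dv.$$

All points of $[\varphi_0-\varepsilon,\varphi_0]$ are critical values, and $\varphi_0\to1$ as $a_0\to\infty$. □

## 6 Constraint qualification and stability for probabilistic constraints

Let $X\subseteq U$ be a compact convex polyhedron with normal cone $N_X$, and put

$$M(\alpha):=\{x\in X\mid\varphi(x)\ge\alpha\}.$$

The exceptional set in the following result does not depend on the objective function or on the way in which $\varphi$ is approximated.

**Corollary 6.1** *Assume (2) or (7) with $r\ge(n-1)m+2$. There is a compact null set $E\subseteq[0,1]$, of upper box dimension at most $nm/(r+m-1)$, such that the following holds for every $\alpha\notin E$ with $M(\alpha)\ne\emptyset$.*

1. *If $\bar x$ is a local minimizer on $M(\alpha)$ of a locally Lipschitz function $f_0$, then there is $\mu\ge0$ with*
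$$0\in\partial^cf_0(\bar x)-\mu\,\partial^c\varphi(\bar x)+N_X(\bar x),\qquad\mu\,(\varphi(\bar x)-\alpha)=0.$$

2. *There is $c>0$ such that, for every $\tilde\varphi:X\to\mathbb R$ with $\sup_X|\tilde\varphi-\varphi|\le\varepsilon\le c$, the set $\{x\in X\mid\tilde\varphi(x)\ge\alpha\}$ has Hausdorff distance at most $2\varepsilon/c$ from $M(\alpha)$.*

**Proof.** Put

$$E:=\{\varphi(x)\mid x\in X,\ \partial^c\varphi(x)\cap N_X(x)\ne\emptyset\}.$$

Both set-valued maps have closed graphs, and $\partial^c\varphi$ is bounded on $X$. Hence $E$ is compact.

A point $x$ in this definition lies in the relative interior of a face of $X$, and $N_X(x)$ is orthogonal to that face. By Lemma 2.2 and (5), $x$ is critical for the restriction of $\varphi$ to the face. Vertices contribute finitely many values. Applying Theorem 4.2 to the other faces gives the dimension bound.

Assertion 1 follows from the Fritz John conditions [5, Theorem 6.1.1], since a zero multiplier for the objective would imply $\alpha\in E$.

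For assertion 2, compactness provides $c>0$ such that $\operatorname{dist}(\partial^c\varphi(y),N_X(y))\ge2c$ for all $y\in X$ with $|\varphi(y)-\alpha|\le c$. Given $x\in M(\alpha-\varepsilon)$, let $y$ minimize

$$(\alpha+\varepsilon-\varphi(y))_++c\,|y-x|$$

over $X$. Comparison with $x$ gives $|y-x|\le2\varepsilon/c$ and $\varphi(y)\ge\alpha-\varepsilon$. If $\varphi(y)<\alpha+\varepsilon$, the optimality condition would give $\operatorname{dist}(\partial^c\varphi(y),N_X(y))\le c$, a contradiction.

Thus every point of $M(\alpha-\varepsilon)$ lies within $2\varepsilon/c$ of $M(\alpha+\varepsilon)$. Both sets in assertion 2 contain $M(\alpha+\varepsilon)$ and are contained in $M(\alpha-\varepsilon)$, which proves the estimate. □
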